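# Polynomially Many Cut Constraints Enforce Undirected Connectivity up to ε

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an undirected contiguity graph on $N$ entities, with nonnegative edge weights, and a set of pairs of entities which must be connected. Finding a lightest set of edges connecting these pairs is the Steiner forest problem. With unit weights, it is the problem to which maximum split clustering under connectivity constraints reduces. It has a set covering formulation with one constraint per separating cocycle, and generating these constraints as needed can take a super-polynomial number of iterations.

We first show that, for $0<\varepsilon\le1$, some $N^{O(1/\varepsilon)}$ of the constraints suffice: any set of edges satisfying them becomes feasible after adding at most an $\varepsilon$ fraction of its weight. The constraints are taken from an explicit family which does not depend on the pairs. The result extends to vertex weights and to hypergraphs. We then give a polynomial-time separation rule with which constraint generation certifies a ratio $1+\varepsilon$ after solving $N^{O(1/\varepsilon)}$ set covering problems. Finally, we show that the exponent is optimal up to a constant factor. For the completion property, this holds even if arbitrary linear inequalities in the original variables are allowed.

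**Keywords:** Constrained clustering; Contiguity; Steiner forest; Set covering; Constraint generation.

## 1 Introduction

A standard way to impose connectivity in an integer program is to require that every cut of a certain kind be crossed. There are exponentially many cuts, so one solves the program with a few of them, adds some which the solution violates, and repeats. This approach goes back to Dantzig, Fulkerson and Johnson (1954) for the traveling salesman problem and to Aneja (1980) for Steiner trees. It is used to impose contiguity in forest planning (Carvajal *et al.* 2013) and in districting (Validi, Buchanan and Lykhovyd 2022). Its abstract form is the implicit hitting set method (Moreno-Centeno and Karp 2013).

Hansen, Jaumard, Meyer, Simeone and Doring (2003) apply it to maximum split clustering under connectivity constraints. Their exact algorithm solves a sequence of set covering problems, each time adding cocycles of components of the current solution. They prove that the number of iterations can be super-polynomial, even when a single pair of entities has to be connected. This leaves open whether a better choice of cocycles would give a good bound after polynomially many iterations. For the traveling salesman problem, the number of constraints needed is studied by Pferschy and Staněk (2017) and by Vercesi and Buchanan (2024).

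The closest earlier results of which we are aware are the following. Exact integer formulations of connectivity without additional variables have exponential size (Kaibel and Weltge 2015). The dual solutions of Agrawal, Klein and Ravi (1995) and of Goemans and Williamson (1995) give $O(N)$ cocycles whose covering problem is within a factor 2 of the Steiner forest optimum. Linear programming bounds on this formulation cannot give a smaller constant. With vertex weights, their gap is logarithmic already for Steiner trees (Guha *et al.* 1999).

There is one easy case. Suppose that *all* vertices of an edge-weighted graph must be connected, and let $x$ be an optimal fractional solution. For $\alpha\ge1$, only $N^{O(\alpha)}$ cocycles have $x$-value at most $\alpha$ (Karger and Stein 1996). Once these are covered, $x/\alpha$ covers the others, so little remains to be paid. This argument is not available for Steiner problems, as even two vertices can be separated by exponentially many minimum cuts.

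We prove that $N^{O(1/\varepsilon)}$ cocycles nevertheless give the ratio $1+\varepsilon$ for every undirected Steiner forest problem, with edge or vertex weights. One family serves for all sets of pairs. The result therefore also applies when the set to be connected is itself unknown, as is the case for a cluster. It bounds the number of constraints, and not the time needed to solve the covering problems. Indeed, no polynomial-time approximation scheme exists unless $P=NP$, since the Steiner tree problem is MAX SNP-hard (Bern and Plassmann 1989).

Besides the dual solutions just cited, the proof borrows four devices:

- balls whose radii are proportional to the distance to a boundary (Whitney 1934);
- a common random radius (Călinescu, Karloff and Rabani 2005);
- telescoping sums of logarithms of ball sizes (Fakcharoenphol, Rao and Talwar 2004);
- pairwise independent sampling (Chor and Goldreich 1989).

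The problem and the main theorem are stated in Section 2. The family of cocycles is defined and counted in Section 3. Section 4 shows that it contains a violated constraint whenever a solution is far from feasible. The algorithm and its applications follow in Section 5, lower bounds in Section 6, and conclusions in Section 7.

## 2 Problem statement and main result

In order to treat edge and vertex weights together, we let $H=(V,E)$ be a connected hypergraph. Thus an edge is any nonempty subset of $V$, and a path is a sequence of edges in which consecutive edges intersect. Put $N=|V|\ge2$, $m=|E|$ and $n=N+m$. For simple graphs, $n\le N^2$. Each edge $e$ has a rational weight $w_e\ge0$, and $w(F)$ denotes the total weight of $F\subseteq E$. Logarithms are to base 2.

Let $Q$ be a set of pairs of vertices. A set $F\subseteq E$ is *feasible* if each pair of $Q$ lies in one component of $(V,F)$. We denote the least weight of a feasible set by $\mathrm{OPT}$.

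A set $S\subseteq V$ is *separating* if it contains exactly one vertex of some pair of $Q$. It *cuts* an edge if that edge meets both $S$ and $V\setminus S$. Its *cocycle* $\omega(S)$ is the set of edges which it cuts. It is *$F$-closed* if $F\cap\omega(S)=\emptyset$.

With a family $\mathcal C$ of subsets of $V$ we associate the problem

$$
\mathrm{SC}(\mathcal C)\qquad
\begin{cases}
\min\ \sum_{e\in E}w_ex_e\\[2pt]
\sum_{e\in\omega(S)}x_e\ge1 & \text{for all separating } S\in\mathcal C,\\[2pt]
x_e\in\{0,1\} & \text{for all } e\in E.
\end{cases}
$$

We identify its solutions with sets of edges and write $\tau(\mathcal C)$ for its optimal value. Then $\tau(\mathcal C)\le\mathrm{OPT}$, with equality if $\mathcal C$ contains all subsets of $V$.

**Theorem 1** *There is an absolute constant $c$ with the following property. For every $H$, $w$ and $0<\varepsilon\le1$, there is a family $\mathcal C$ of at most $n^{c/\varepsilon}$ subsets of $V$ such that, for every $Q$ and every solution $F$ of $\mathrm{SC}(\mathcal C)$, one can find in polynomial time a set $P\subseteq E$ with*

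$$F\cup P\ \text{ feasible}\qquad\text{and}\qquad w(P)\le\varepsilon\,w(F).$$

*In particular, $\mathrm{OPT}\le(1+\varepsilon)\,\tau(\mathcal C)$. The family can be listed deterministically in time $n^{O(1/\varepsilon)}$ times a polynomial in the input length.*

The link with clustering, due to Hansen *et al.* (2003), is as follows. Let $H$ be a contiguity graph with unit weights. The *split* of a partition is the least dissimilarity between entities of different clusters, and is infinite if there is only one cluster. Given a threshold $s$, let $Q$ consist of the pairs with dissimilarity below $s$. Let $M(s)$ be the largest number of clusters in a partition into connected clusters with split at least $s$.

A partition of this kind into $M$ clusters is spanned by a feasible forest with $N-M$ edges. Conversely, the components of a feasible set $F$ form such a partition, with at least $N-|F|$ clusters. Hence

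$$\mathrm{OPT}=N-M(s). \tag{1}$$

## 3 A family of cocycles and some basic properties

Let $d$ be the shortest path distance in $H$. For $F\subseteq E$, let $d_F\le d$ be the distance obtained when the edges of $F$ are given weight zero. Distinct vertices may be at distance zero. Two vertices of an edge $e$ are at distance at most $w_e$. For a vertex or a nonempty set of vertices $X$, and for a vertex $v$, put

$$B(X,r)=\{u\in V: d(u,X)\le r\},\qquad b(v,r)=|B(v,r)|.$$

We call $B(X,r)$ a *ball* with center $X$.

### 3.1 Moats

We use the following theorem of Agrawal, Klein and Ravi (1995) and Goemans and Williamson (1995). Given a connected graph with nonnegative costs and a set of pairs, one can compute in polynomial time a feasible forest and a laminar family of separating sets $S$ with values $y_S>0$, such that:

- the values of the sets cutting any edge sum to at most its cost;
- the forest costs at most $2\sum y_S$.

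Here *laminar* means that any two of the sets are nested or disjoint.

**Proposition 1** *Given $Q$ and $F\subseteq E$, one can compute in polynomial time a set $P\subseteq E$ and a laminar family of separating $F$-closed sets, called* moats, *with values $y_S>0$ of sum $Y$, such that:*

*(i) $F\cup P$ is feasible and $w(P)\le2Y$;*

*(ii) for all $u,v$, the moats containing exactly one of $u,v$ have total value at most $d_F(u,v)$;*

*(iii) if $Y>0$, then $w_e/2\le Y\le N^2w_e$ for some edge $e$.*

**Proof:** Apply the theorem to the complete graph whose vertices are the components of $(V,F)$, with costs $d_F$ and with the pairs of $Q$ that $F$ does not connect. Replace each edge of the resulting forest by a shortest path for $d_F$, and let $P$ consist of the edges of these paths which are not in $F$. This gives (i) and (ii).

Every moat cuts an edge of the forest, so the cost of the forest lies between $Y$ and $2Y$. There are fewer than $N$ paths, each with fewer than $N$ edges. Hence a heaviest edge of $P$ satisfies (iii). ∎

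### 3.2 Descriptions

A *scale* is a number $2^j$ with $j\in\mathbb Z$. For each scale $r$, construct a set $Z_r\subseteq V$ as follows. Scan the vertices in non-increasing order of $b(\cdot,r)$, with ties broken in a fixed way. Keep $z$ if $B(z,r)$ is disjoint from the balls of radius $r$ around the vertices already kept.

The balls $B(z,r)$, $z\in Z_r$, are then pairwise disjoint. Moreover, for each vertex $v$ there is $z\in Z_r$ with

$$d(v,z)\le2r\qquad\text{and}\qquad b(z,r)\ge b(v,r). \tag{2}$$

We also fix:

- the set $\mathcal R$ of scales lying in $[w_e/(2^{12}N),\,N^2w_e]$ for some edge $e$;
- the set $\Theta$ consisting of 110 and of all numbers $d(u,v)/r$ in $[110,111)$, where $u,v\in V$ and $r$ is a scale;
- a prime $p$ with $4m\le p\le8m$.

Note that $|\mathcal R|\le m(13+3\log N)\le16n^2$ and $|\Theta|\le N^2+1$.

**Definition 1** A *description* consists of a header $(\theta,\alpha,\beta)\in\Theta\times\mathbb Z_p^2$ and a nonempty ordered rooted forest. Each node has a center $X$, a scale $r$, a ball and a length, subject to the following rules.

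- At a root, $X$ is a vertex or an edge of $H$, and $r\in\mathcal R$. The ball is $B(X,\theta r)$ and the length is $\log n$.
- At a node whose parent has center $X'$ and scale $r'$, we have $r/r'\in\{\frac14,\frac12,1,2,4\}$, and the center is a vertex $z\in Z_r$ with $B(z,r)\subseteq B(X',600r)$. The node also has an index $k\in\{0,1,\ldots,p\}$. Its ball is $B(z,\theta r)$ if $k=0$. Otherwise its ball is $B(z,(3+\xi_k/p)r)$, where $\xi_k=(\alpha+k\beta)\bmod p$. Its length is
$$1+\log\frac{|B(X',600r)|}{b(z,r)}+\log\max(k,1).$$

The set *described* is the union of the balls. The *length* of the description is the sum of the lengths of its nodes. We denote by $\mathcal C_\ell$ the family of sets having a description of length at most $\ell$.

This definition involves neither $Q$ nor $F$.

**Proposition 2** *For every positive integer $\ell$, we have $|\mathcal C_\ell|\le2^{16\ell}$. The family $\mathcal C_\ell$ can be listed in time $2^{O(\ell)}$ times a polynomial in the input length.*

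**Proof:** We count descriptions. Each has a root, so we may assume $\ell\ge\log n$. Since $n\ge3$, there are at most $64n^4\le n^8\le2^{8\ell}$ headers. Each node has length at least 1, and there are at most $4^\ell$ nonempty ordered forests with at most $\ell$ nodes.

Fix a header and a forest. Give each root the mass $1/(16n^3)\ge n^{-6}$, and give each other node the mass

$$\frac{1}{15\max(k,1)^2}\cdot\frac{b(z,r)}{|B(X',600r)|}.$$

Once the label of its parent is fixed, the masses of the possible labels of a node sum to at most 1. For a root, there are at most $n|\mathcal R|\le16n^3$ labels. For another node, there are five scales, the admissible balls $B(z,r)$ of one scale are disjoint subsets of $B(X',600r)$, and $1+\sum_{k\ge1}k^{-2}<3$.

Hence the products of the masses, summed over all labelings of the forest, total at most 1. A node of length $\lambda$ has mass at least $2^{-6\lambda}$. So at most $2^{6\ell}$ labelings have length at most $\ell$, which proves the bound.

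Deleting a leaf from a description with several nodes gives a shorter description. All descriptions of length at most $\ell$ can therefore be generated by adding one node at a time. ∎

## 4 Construction of a violated constraint

This section proves the following result.

**Proposition 3** *Let $Q$, $F$ and $Y$ be as in Proposition 1, with $Y>0$. One can find in polynomial time a separating $F$-closed set having a description of length at most*

$$\Big(1+2^{21}\,\frac{w(F)}Y\Big)\log n .$$

### 4.1 Informal description

Every moat gives a violated constraint, but its shape may depend on every detail of $F$. We replace it by a union of balls inside it, with radii proportional to the distance to its complement.

Edges of $F$ which are long compared with this distance are named explicitly, as roots. Where the other edges are dense, we cover them by balls whose description is paid for by their weight. The union then cuts $F$ only where $F$ is sparse. At each such place, one further ball repairs the cut edge without cutting a new one.

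For fixed $\varepsilon$, this may take a number of balls of order $\log N$. Naming each center separately would give only a quasi-polynomial bound. We therefore name each center relative to a neighboring ball, at a price equal to the logarithm of a ratio of ball sizes. When the moat is drawn at random, these prices telescope over the scales.

### 4.2 Choice of a moat

Draw a moat $S$ with probability $y_S/Y$, and define the *depth*

$$h(v)=\min\{Y,\ d_F(v,V\setminus S)\}.$$

The function $h$ vanishes outside $S$, is constant on each edge of $F$, and satisfies $|h(u)-h(v)|\le d(u,v)$.

**Lemma 1** *For every vertex $v$ and every $t\ge0$, we have $\Pr[v\in S,\ h(v)\le t]\le t/Y$.*

**Proof:** We may assume $t<Y$. The moats in this event all contain $v$, so they are nested. If there are any, the largest one omits a vertex $u$ with $d_F(u,v)\le t$. All of them then omit $u$, and Proposition 1(ii) applies. ∎

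Call $S$ *good* if $h(v)>Y/(4N)$ for all $v\in S$. By Lemma 1, this has probability at least $3/4$. For a good $S$ and $v\in S$, let $r(v)$ be the scale with

$$256\,r(v)\le h(v)<512\,r(v).$$

It belongs to the set $I$ of scales in $(Y/(2^{11}N),\,Y/2^8]$. We have $|I|\le4+\log N\le5\log N$, and $I\subseteq\mathcal R$ by Proposition 1(iii).

The scale varies slowly:

$$u\in S,\quad d(u,v)\le128\,r(u)\quad\Longrightarrow\quad v\in S\ \text{ and }\ r(v)/r(u)\in\{\tfrac12,1,2\}. \tag{3}$$

Indeed, in this case $h(u)/2\le h(v)\le3h(u)/2$.

Fix a vertex $v_e$ in each edge $e\in F$. For $t\ge0$ and a scale $r$, define the following quantities, none of which depends on $S$:

$$\mu(e,t)=\max\{w_f: f\in F,\ d(v_e,f)\le t\},\qquad R(e,r)=\max\{r,\ \mu(e,600r)\},$$

$$\psi(e,r)=1+\left\lceil\log\frac{b\big(v_e,\,2^{11}R(e,r)\big)}{b(v_e,r)}\right\rceil .$$

**Lemma 2** *For each $e\in F$, the sum of $\psi(e,r)$ over the scales $r\in I$ with $\mu(e,r)\le r$ is at most $31\log N$.*

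**Proof:** Let these scales be $r_1<\cdots<r_j$. Suppose $i+21\le j$. As $r_{i+10}\ge600r_i$, we have

$$\mu(e,600r_i)\le\mu(e,r_{i+10})\le r_{i+10}.$$

Hence $2^{11}R(e,r_i)\le2^{11}r_{i+10}\le r_{i+21}$.

Within each residue class of $i$ modulo 21, the logarithms therefore telescope to at most $\log N$. The added 1 and the rounding contribute at most $2|I|\le10\log N$ in all. ∎

Let $S$ be good. An edge $e\in F$ meeting $S$ is contained in $S$, and its vertices have a common scale $r(e)$. Call such an edge

- *long* if $w_e>r(e)/2$;
- *exposed* if $\mu(e,r(e))\le r(e)$.

An edge may be both. An exposed edge satisfies $w_e\le r(e)$. Write $\psi(e)=\psi(e,r(e))$, let $\Lambda$ be the number of long edges, and put

$$\Psi=\sum_{e\text{ exposed}}\frac{w_e}{r(e)}\,\psi(e).$$

**Lemma 3** *Some good moat satisfies $\Lambda\le2^{12}\,w(F)/Y$ and $\Psi\le2^{16}\,(w(F)/Y)\log N$.*

**Proof:** Set $\Lambda=\Psi=0$ for moats which are not good. If $e$ is long, then $v_e\in S$ and $h(v_e)<1024\,w_e$. Lemma 1 gives $\mathbb E\Lambda\le2^{10}w(F)/Y$.

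For each $r\in I$, the same lemma bounds by $512r/Y$ the probability that $S$ is good, $e\subseteq S$ and $r(e)=r$. By Lemma 2,

$$\mathbb E\Psi\le\sum_{e\in F}\ \sum_{r\in I:\ \mu(e,r)\le r}\frac{512r}{Y}\cdot\frac{w_e}{r}\,\psi(e,r)\le2^{14}\,\frac{w(F)}Y\log N.$$

By Markov's inequality, each of the two required bounds fails with probability at most $1/4$. The moat fails to be good with probability at most $1/4$. ∎

### 4.3 Formal construction

Fix a moat $S$ as in Lemma 3. Fix also a vertex $u_0\in S$ which forms a pair of $Q$ with a vertex outside $S$. For each exposed edge $e$, choose $z_e\in Z_{r(e)}$ satisfying (2) for $v=v_e$. Then

$$e\subseteq B(v_e,r(e))\subseteq B(z_e,3r(e)).$$

Each ball below has one of the following pairs of center and scale: $(u_0,r(u_0))$; $(e,r(e))$ with $e$ long; or $(z_e,r(e))$ with $e$ exposed. For such a pair $(X,r)$, every vertex of $B(X,111r)$ is within distance $113r$ of a vertex of $S$ of scale $r$. By (3),

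$$u\in B(X,111r)\quad\Longrightarrow\quad u\in S\ \text{ and }\ r(u)/r\in\{\tfrac12,1,2\}. \tag{4}$$

The number $\theta\in[110,111)$ will be chosen in Step 3.

**Step 1. Root balls.** Take the ball $B(u_0,\theta r(u_0))$, and the ball $B(e,\theta r(e))$ for each long edge $e$. These are the *root balls*.

*Every edge $e\in F$ in $S$ which is not exposed lies in a root ball.* This is clear if $e$ is long. Otherwise $w_e\le r(e)$, and some $f\in F$ satisfies $d(v_e,f)\le r(e)<w_f$. By (3), $f$ lies in $S$ and $r(e)/2\le r(f)\le2r(e)$. Thus $f$ is long, and

$$e\subseteq B(f,2r(e))\subseteq B(f,4r(f)).$$

**Step 2. Pivot balls.** For an exposed edge $e$, let $A(e)$ be the set of exposed edges $f$ with $d(v_e,v_f)\le8r(e)$. It contains $e$, and by (3) the scales of its members are within a factor 2 of $r(e)$. Call $e$ *dense* if $w(A(e))\ge r(e)/4$.

Select a maximal collection of dense edges whose sets $A(e)$ are pairwise disjoint. In each selected set $A(e)$, choose an edge $g$ minimizing $\psi$, and call it a *pivot*. Its *pivot ball* is $B(z_g,\theta r(g))$.

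A minimum is at most a weighted average, so

$$\psi(g)\le\frac4{r(e)}\sum_{f\in A(e)}w_f\,\psi(f)\le8\sum_{f\in A(e)}\frac{w_f}{r(f)}\,\psi(f).$$

As the selected sets are disjoint,

$$\sum_{g\text{ pivot}}\psi(g)\le8\Psi. \tag{5}$$

*Every dense edge $e$ lies in a pivot ball.* By maximality, $A(e)$ shares an edge $f$ with a selected set $A(e')$. Let $g$ be the pivot of $A(e')$. Then $r(e)\le2r(f)\le4r(e')\le8r(g)$. Going from $v_g$ to $v_e$ through $v_{e'}$ and $v_f$, we get

$$d(v_g,v_e)\le16r(e')+8r(e)\le96\,r(g).$$

Since $d(z_g,v_g)\le2r(g)$ and $w_e\le8r(g)$, we have $e\subseteq B(z_g,106\,r(g))$.

**Step 3. Choice of $\theta$.** Let $U$ be the union of the root and pivot balls. Then $U=\{v:\varphi(v)\le\theta\}$, where $\varphi(v)$ is the minimum of $d(v,X)/r$ over their centers $X$ and scales $r$.

Let $D$ be the set of edges of $F$ cut by $U$. We have $U\subseteq S$ by (4). By Steps 1 and 2, each edge of $D$ is therefore exposed and not dense.

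Take $\theta$ uniformly in $[110,111)$. An exposed edge $e$ belongs to $D$ only if

$$\min_{v\in e}\varphi(v)\le\theta<\max_{v\in e}\varphi(v).$$

Suppose that the minimum is below 111 and is attained with the pair $(X,r)$. Then $r\ge r(e)/2$ by (4), so the maximum exceeds the minimum by at most $w_e/r\le2w_e/r(e)$. It follows that $\Pr[e\in D]\le2w_e/r(e)$. Hence some $\theta$ gives

$$|D|\le\sum_{e\in D}\psi(e)\le2\Psi. \tag{6}$$

Rounding $\theta$ down to an element of $\Theta$ changes none of the balls. We fix such a $\theta\in\Theta$.

**Step 4. Patch balls.** Let $e\in D$. Each of the balls

$$B\big(z_e,(3+\xi/p)\,r(e)\big),\qquad \xi=0,\ldots,p-1,$$

contains $e$. Call $\xi$ *safe* for $e$ if the corresponding ball cuts no exposed edge.

An exposed edge $f$ meeting one of these balls satisfies $d(v_e,v_f)\le6r(e)+r(f)\le8r(e)$, by (4). So $f\in A(e)$. The radii at which $f$ is cut form an interval of length at most $w_f$, which accounts for at most $p\,w_f/r(e)+1$ values of $\xi$. As $e$ is not dense, at most $p/4+m\le p/2$ values are unsafe.

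Choose $(\alpha,\beta)$ uniformly in $\mathbb Z_p^2$. The values $\xi_1,\ldots,\xi_p$ of Definition 1 are then uniform and pairwise independent. By Chebyshev's inequality, the first $k$ of them are all unsafe for $e$ with probability at most $1/k$.

Now condition on $\beta\ne0$, which at most doubles this probability. The sequence then runs through all residues, so there is a first safe index $k_e\le p$, and

$$\mathbb E\lceil\log k_e\rceil=\sum_{j\ge0}\Pr[k_e>2^j]\le\sum_{j\ge0}2^{1-j}=4 .$$

We can therefore fix $(\alpha,\beta)$ such that

$$\sum_{e\in D}\lceil\log k_e\rceil\le4|D|\le8\Psi. \tag{7}$$

The *patch ball* of $e$ is the one given by $\xi=\xi_{k_e}$.

Let $W$ be the union of $U$ and the patch balls. *Every exposed edge meeting $W$ lies in $W$.* If it meets $U$, it lies in $U$ or in its own patch ball. Otherwise it meets a patch ball, which does not cut it.

**Step 5. The set and its description.** Call two of our balls *adjacent* if some exposed edge meets both. Retain the balls which can be reached from a root ball through adjacent balls. Arrange them in a search forest whose roots are the root balls, and let $S'$ be their union.

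By (4), $u_0\in S'\subseteq S$, so $S'$ is separating. To see that it is $F$-closed, let $f\in F$ meet $S'$. If $f$ is not exposed, it lies in a root ball. If it is exposed, it lies in $W$, and every ball meeting it is retained. In both cases $f\subseteq S'$.

We next check that the forest, with header $(\theta,\alpha,\beta)$, is a description. Give index 0 to pivot balls and index $k_e$ to the patch ball of $e$. The scales of the roots lie in $I\subseteq\mathcal R$.

Consider a node with center $z_e$ and scale $r=r(e)$, whose parent has center $X'$ and scale $r'$. Some exposed edge $f$ meets both balls. By (4), $r(f)$ is within a factor 2 of both $r$ and $r'$. So $r$ and $r'$ are within a factor 4, and

$$d(v_e,X')\le113r+w_f+111r'\le559r.$$

Hence $B(z_e,r)\subseteq B(X',600r)$, as Definition 1 requires.

It remains to bound the length. The center $X'$ is either a vertex or an edge of $F$ within distance $600r$ of $v_e$. Its diameter is thus at most $R(e,r)$, and

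$$B(X',600r)\subseteq B\big(v_e,\,1159r+R(e,r)\big)\subseteq B\big(v_e,\,2^{11}R(e,r)\big).$$

Also $b(z_e,r)\ge b(v_e,r)$ by (2). The length of the node is therefore at most $\psi(e)$ for a pivot ball, and at most $\psi(e)+\log k_e$ for a patch ball. By (5), (6), (7) and Lemma 3, the total length is at most

$$(1+\Lambda)\log n+18\Psi\le\Big(1+2^{21}\,\frac{w(F)}Y\Big)\log n .$$

The three random choices were those of $S$, $\theta$ and $(\alpha,\beta)$. They can be replaced by inspection of at most $2N$, $|\Theta|$ and $p^2$ possibilities respectively. The construction is thus deterministic and takes polynomial time. This proves Proposition 3. ∎

**Proof of Theorem 1:** Put

$$\ell=\big\lceil(1+2^{22}/\varepsilon)\log n\big\rceil \tag{8}$$

and $\mathcal C=\mathcal C_\ell$. Proposition 2 gives the bounds on size and time, with $c=2^{27}$.

Let $F$ be a solution of $\mathrm{SC}(\mathcal C)$, and apply Proposition 1. If $2Y>\varepsilon w(F)$, Proposition 3 gives a separating $F$-closed member of $\mathcal C$, which is impossible. Hence $w(P)\le2Y\le\varepsilon w(F)$. Taking for $F$ an optimal solution gives $\mathrm{OPT}\le(1+\varepsilon)\tau(\mathcal C)$. ∎

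## 5 A constraint generation algorithm

The family $\mathcal C_\ell$ need not be listed, since Proposition 3 can be used as a separation rule.

**Algorithm BALLCOVER**

**Step 1: (Initialization)** $\mathcal L\leftarrow\emptyset$.

**Step 2: (Covering)** Find an optimal solution $F$ of $\mathrm{SC}(\mathcal L)$.

**Step 3: (Completion)** Compute $P$ and $Y$ by Proposition 1. If $2Y\le\varepsilon w(F)$, output $F\cup P$ and the lower bound $w(F)$, and stop.

**Step 4: (Separation)** Add to $\mathcal L$ the set given by Proposition 3, and return to Step 2.

**Theorem 2** *For $0<\varepsilon\le1$, algorithm* BALLCOVER *solves at most $n^{c/\varepsilon}+1$ set covering problems. It returns a feasible set of weight at most $1+\varepsilon$ times its lower bound on $\mathrm{OPT}$. Apart from Step 2, each iteration takes polynomial time, with a degree independent of $\varepsilon$.*

**Proof:** In Step 4 we have $2Y>\varepsilon w(F)$, so the added set belongs to $\mathcal C_\ell$, with $\ell$ as in (8). It is separating and $F$-closed, so it was not yet in $\mathcal L$. Step 4 is therefore executed at most $|\mathcal C_\ell|$ times.

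At termination, $w(F\cup P)\le(1+\varepsilon)w(F)$ and $w(F)=\tau(\mathcal L)\le\mathrm{OPT}$. The time bound follows from Propositions 1 and 3. ∎

**Remark 1.** Only the stopping test uses $\varepsilon$. With $\varepsilon=0$ the algorithm is finite and exact. For every $T\ge n^{2c}$, one of its first $T$ iterations then certifies a ratio of at most $1+2c\log n/\log T$.

**Remark 2.** The bound on the number of iterations remains valid if further constraints are added in Step 4, for instance those of Hansen *et al.* (2003). It also remains valid if Step 2 returns an arbitrary solution of $\mathrm{SC}(\mathcal L)$, although $w(F)$ is then no longer a lower bound.

We now give three applications, each for $0<\varepsilon\le1$.

**Corollary 1** *For any connected contiguity graph on $N$ entities, any dissimilarities and any threshold $s$, algorithm* BALLCOVER *finds in $N^{O(1/\varepsilon)}$ iterations a partition into connected clusters with split at least $s$ and with at least $M(s)-\varepsilon\,(N-M(s))$ clusters.*

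**Proof:** By (1), the output has at most $(1+\varepsilon)(N-M(s))$ edges. Take its components. ∎

The second application does not depend on a clustering criterion. Let $G$ be a contiguity graph, and represent a cluster by binary variables $x_u$, one for each vertex. A *separator inequality* has the form

$$x_a+x_{a'}-1\le\sum_{u\in C}x_u,$$

where $C$ contains neither $a$ nor $a'$ and meets every path between them. Every connected set satisfies all separator inequalities.

**Corollary 2** *Let $G$ be a connected simple graph on $N\ge2$ vertices, with nonnegative vertex weights. There is a system of $N^{O(1/\varepsilon)}$ separator inequalities such that every vertex set $X$ satisfying it is contained in a connected set of weight at most $(1+\varepsilon)\,w(X)$.*

**Proof:** Form a hypergraph whose vertices are the vertices and the edges of $G$. For each vertex $u$ of $G$, it has an edge $e_u$ of weight $w_u$, consisting of $u$ and the edges incident with $u$. Two distinct vertices of $G$ are joined by $\{e_u:u\in X\}$ exactly when they lie in one component of the subgraph induced by $X$.

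Let $\mathcal C$ be given by Theorem 1. For $S\in\mathcal C$, put $C(S)=\{u:e_u\in\omega(S)\}$. If $S$ contains exactly one of two vertices $a,a'$ of $G$, then every path between them meets $C(S)$. For all such $S,a,a'$, write the above inequality with $C=C(S)$. Omit it if $C(S)$ contains $a$ or $a'$, as it then holds trivially.

Let $X$ satisfy this system, and let $Q$ consist of all pairs in $X$. Then $\{e_u:u\in X\}$ is a solution of $\mathrm{SC}(\mathcal C)$. By Theorem 1, adding vertices of total weight at most $\varepsilon w(X)$ brings $X$ into one component. ∎

This proof needs the family to be independent of $Q$. The corollary concerns one cluster at a time, and the completions of different clusters may overlap.

**Corollary 3** *For every metric on $N$ cities there is a family $\mathcal C$ of $N^{O(1/\varepsilon)}$ sets with the following property. Let $F$ be a union of disjoint cycles, covering a set $X$ of cities. Suppose that $F$ meets $\omega(S)$ whenever $S\in\mathcal C$ contains some but not all of $X$. Then $X$ has a tour of length at most $(1+2\varepsilon)\,w(F)$.*

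**Proof:** Apply Theorem 1 to the complete graph, with $Q$ the set of pairs in $X$. Add two copies of $P$ to $F$, and shortcut an Euler tour of the component containing $X$. ∎

## 6 Lower bounds on the number of constraints

The exponent $O(1/\varepsilon)$ is best possible for each of the two conclusions of Theorem 1.

**Theorem 3** *Let $k\ge4$, and let $N>k^2$ be a multiple of $k$. Let $H$ be the complete graph on $N$ vertices with unit weights, and let $Q$ contain all pairs.*

*(a) If $\mathrm{OPT}\le(1+1/k)\,\tau(\mathcal C)$, then $|\mathcal C|\ge(N/k)^{k-1}$.*

*(b) Consider any system of linear inequalities in the variables $x_e$ which is satisfied by all feasible sets. Suppose that each of its 0–1 solutions $F$ can be made feasible by adding at most $|F|/(2k)$ edges. Then the system has at least $\frac13(N/k)^{k-1}$ inequalities.*

Since $N/k>\sqrt N$, both bounds are $N^{\Omega(k)}$.

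**Proof:** Partition $V$ uniformly at random into parts of size $k$, and put $\rho=(N/k)^{1-k}$. A fixed nonempty proper subset $S$ can be a union of parts only if $|S|=jk$ with $1\le j<N/k$. The probability of this event is then

$$\binom{N/k}{j}\Big/\binom N{jk}\le\binom{N/k}{j}^{1-k}\le\rho .$$

Here we used $\binom N{jk}\ge\binom{N/k}j^k$, which is seen by choosing $j$ elements from each of $k$ groups of size $N/k$.

(a) If $|\mathcal C|<1/\rho$, then for some partition no separating member of $\mathcal C$ is a union of parts. Spanning trees of these parts form a solution of $\mathrm{SC}(\mathcal C)$. Hence

$$(1+1/k)\,\tau(\mathcal C)\le(1+1/k)(N-N/k)=N-N/k^2<N-1=\mathrm{OPT}.$$

(b) Place a wheel on each part, and let $F$ be the union of these wheels. A wheel on $k$ vertices is 3-edge-connected and has $2(k-1)$ edges. To make $F$ feasible one must add $N/k-1$ edges, which exceeds $|F|/(2k)$ because $N>k^2$. So every such $F$ violates some inequality of the system.

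Suppose that one inequality is violated with probability at least $3\rho$. Let $x$ be the mean of the incidence vector of $F$, conditional on this event. Then $x$ also violates the inequality.

Under this conditioning, a fixed nonempty proper subset $S$ is a union of parts with probability at most $1/3$. When it is not, it cuts at least three edges of $F$. Thus $\sum_{e\in\omega(S)}x_e\ge2$ for all such $S$.

Let $t$ be a common denominator of the $x_e$. The multigraph with $tx_e$ copies of each edge $e$ is $2t$-edge-connected. By the theorem of Nash-Williams (1961) and Tutte (1961), it contains $t$ edge-disjoint spanning trees. Their average $x'$ satisfies $x'\le x\le1$.

Choose one of these trees uniformly, and add each absent edge $e$ with probability $(x_e-x'_e)/(1-x'_e)$. This gives a random feasible set with mean $x$. So $x$ satisfies the inequality, a contradiction.

Each inequality is therefore violated with probability less than $3\rho$, and at least $1/(3\rho)$ inequalities are needed. ∎

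**Remark 3.** In the line graph of the complete graph, a superset of the above $F$ is connected exactly when it is feasible. Part (b) thus shows that the exponent in Corollary 2 is also optimal up to a constant factor, even for unit weights and arbitrary linear inequalities.

**Remark 4.** Theorem 1 has no analogue for directed cuts in directed graphs. A covering problem with $t$ constraints has an integrality gap of at most $1+\ln t$ (Chvátal 1979). The flow relaxation of the directed Steiner tree problem, which is equivalent to its cut relaxation, has gap $N^{\Omega(1)}$ on some instances (Li and Laekhanukit 2022). On these instances, any constant ratio requires $\exp(N^{\Omega(1)})$ cuts.

## 7 Conclusions

In undirected graphs, the number of cut constraints needed to enforce connectivity up to a fraction $\varepsilon$ of the weight is $N^{\Theta(1/\varepsilon)}$ in the worst case, for fixed small $\varepsilon$ and large $N$. The upper bound holds for edge and vertex weights, and one family serves for all connection requirements. With the separation rule given here, constraint generation reaches any fixed accuracy in polynomially many iterations.

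The constant $c$ has not been optimized and is far too large to predict computing times. For maximum split clustering, the error is relative to $N-M(s)$, so the guarantee is informative only when $M(s)$ is a substantial fraction of $N$. By Theorem 3(a), a polynomial number of cocycles cannot in general bound $M(s)$ within a constant factor. It remains open whether the exponent can be made independent of $\varepsilon$ for planar contiguity graphs, and whether Theorem 1 extends to higher connectivity requirements.
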